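\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{CC}{Corollary}
\newtheorem{TT}{Theorem}
\newtheorem{LL}{Lemma}
\newtheorem{DD}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Irr}{\mathrm{Irr}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\qd}{\hfill$\square$\medskip}

\begin{document}

\begin{center}
{\Large\bf Vertex Numbers \\[4mm] of Master Corner Polyhedra}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace*{5mm}
{\small\noindent
Gomory's irreducibility condition allows the master corner polyhedron on an Abelian group $G$ of order $D$ about $D^{\log_2D}$ vertices.
We determine the order of the loss from this bound for every group: for a nonzero right-hand side, the logarithms of the numbers of vertices, support vertices, and irreducible points all equal $\log_2^2D-\Theta(\log D\,\log|2G|)$, up to lower-order terms.
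For vertices and irreducible points we find the exact constant in the loss when $|2G|=D^{o(1)}$.
For cyclic groups the exponent drops by a fixed factor. In particular, at most $n^{(39/40+o(1))\log_2n}$ subsets of $\{1,\ldots,n\}$ have distinct subset sums, which improves the exponent in a counting problem of Cameron and Erd\H{o}s.
We also obtain the exact growth exponents for random cyclic corner polyhedra with $D^{o(1)}$ columns, and show that almost none of their irreducible points are vertices.}

\section{Introduction}

Corner polyhedra arise when the non-negativity of the basic variables of an integer linear program is dropped \cite{Gom69}.
Given a finite Abelian group $G$ of order $D$, a set $H\subseteq G^+=G\setminus\{0\}$, and $g_0\in G$, the corner polyhedron $P(G,H,g_0)$ is the convex hull of the non-negative integer solutions of
\begin{equation}\label{group}
\sum_{g\in H}t(g)g=g_0 .
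\end{equation}
Each of them is a face of the master corner polyhedron $P(G,g_0)=P(G,G^+,g_0)$.
Throughout the paper $g_0\ne0$.

V.~Shlyk \cite{Sh11} found two operations that turn vertices of $P(G,g_0)$ into vertices and singled out the support vertices, which generate the rest.
He asked for the numbers of vertices, of support vertices, and of their orbits.
Sharp bounds are known for integer hulls in fixed dimension, see \cite{Zol06}, but here the dimension is $D-1$.
Gomory's theorem quoted below gives at most $D^{(1+o(1))\log_2D}$ vertices.
Quasipolynomial bounds based on small supports were proved for knapsack polytopes in \cite{BJK} and for the polytope of integer partitions, a face of a cyclic master polyhedron, in \cite{Sh26}. The latter paper leaves open whether its bound is close to the truth.

The same exponent occurs in additive number theory.
P.~Cameron and P.~Erd\H{o}s \cite{CE90} considered the number of subsets of $\{1,\ldots,n\}$ with distinct subset sums.
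The greedy and pigeonhole arguments place it between $n^{(1+o(1))\log_3n}$ and $n^{(1+o(1))\log_2n}$, and we know of no earlier improvement of either exponent.

We rely on two results about vertices.
An integer solution $t$ of (\ref{group}) is \emph{irreducible} if the sums $\sum u(g)g$, taken over the integer vectors $0\le u\le t$, are distinct.
The first result, due to R.~Gomory \cite{Gom69}, is that every vertex is irreducible, and so satisfies
\begin{equation}\label{gomory}
\prod_g(1+t(g))\le D .
\end{equation}
The second, from \cite{Sh11}, concerns the $\mu$-operations.
One of them replaces $t(h)$ copies of $h$ and equally many copies of $f$, where $t(h)\le t(f)$, by $t(h)$ copies of $h+f$.
The other replaces all $t(h)>1$ copies of $h$ by the single element $t(h)h$.
Both send vertices to vertices. A \emph{support vertex} is one that is not obtained from another vertex in this way, and every vertex is reached from a support vertex by a sequence of these operations.

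Let $S(G,g_0)\subseteq V(G,g_0)\subseteq\Irr(G,g_0)$ be the sets of support vertices, vertices, and irreducible points. Logarithms are binary, and
$$
N=\log D,\qquad M=\log|2G|,\qquad a=N-M=\log|G/2G| ,
$$
where $2G=\{g+g\mid g\in G\}$.
Our main result (Theorem~\ref{main}) is that the logarithm of the size of each of the three sets is
$$
N^2-\Theta(NM)+O(N\log N),
$$
uniformly in $G$ and $g_0$.

The paper proceeds as follows.
Section 2 reduces the counting to statements about random sequences of group elements.
Section 3 constructs many vertices and support vertices.
Section 4 proves the upper bounds, with the exact coefficient of $NM$ when $M=o(N)$ and with the bound $\frac{39}{40}N^2$ for cyclic groups.
In Section 5 we show that in a cyclic group vertex supports become extremely rare just above the size $\log_4D$, and supports of irreducible points just above $\log_3D$. This gives exact exponents for random corner polyhedra.
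Section 6 states what remains open.

Counting a family by exposing its members one element at a time goes back at least to \cite{KW82}.
Our use of measures with non-negative Fourier coefficients follows Littlewood--Offord theory \cite{Hal77}, and the passage from a real interval to a distant point in Section 5 is in the spirit of \cite{BE97}.

Implied constants are absolute unless indicated, and $N$ is assumed to be large.
We write $\widehat G$ for the group of characters of $G$, and $v\cdot g=\sum v_ig_i$ for $v\in\Z^k$ and $g\in G^k$.
A \emph{relation} of $g$ is a nonzero $v\in\Z^k$ with $v\cdot g=0$.
Inequalities between vectors are componentwise.

\section{Supports and diffuse sequences}

In this section we pass from points to their supports, and from families of supports to random sequences.

\begin{DD}
A tuple $g\in G^k$ is \emph{dissociated} if it has no relation in $\{-1,0,1\}^k$.
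It is \emph{$T$-pointed} if some $w\in\mathbb R^k$ satisfies $w\cdot v>0$ for all its relations $v\in\{-1,0,\ldots,T\}^k$.
\end{DD}

Both properties pass to subtuples. A $T$-pointed tuple is dissociated, and for $T=1$ the two properties coincide.
A dissociated tuple has length at most $N$. Let $\delta_k(G)$ be the number of dissociated $k$-tuples.

\begin{LL}\label{supports}
The support of an irreducible point is dissociated, and the support of a vertex is $T$-pointed for every $T$.
At most $D^2$ irreducible points have a given support. Hence $|\Irr(G,g_0)|\le D^2\sum_{k\le N}\delta_k(G)$.
\end{LL}

\pf
The first claim follows from the definition.
A vertex $t$ is the unique minimizer of a linear function $w$. If $v\ge-1$ is a relation of its support, then $t+v$ also solves (\ref{group}), so $w\cdot v>0$.
Finally, the number of positive integer $k$-vectors satisfying (\ref{gomory}) is at most $D^2(\sum_{n\ge2}n^{-2})^k\le D^2$.
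\qd

Call a family of $k$-tuples \emph{regular}, with branching numbers $n_1,\ldots,n_k$, if every prefix of length $i-1$ that occurs in it has exactly $n_i$ possible next entries.

\begin{LL}\label{regular}
Every nonempty family $F$ of $k$-tuples, $k\le N$, over an alphabet of at most $2^{2N}$ letters has a regular subfamily with
$\log|F|\le\sum_i\log n_i+O(N\log N)$.
\end{LL}

\pf
Treat $i=k,k-1,\ldots,1$ in turn. At stage $i$, all surviving prefixes of length $i$ have equally many completions.
Sort the prefixes of length $i-1$ by the largest power of two not exceeding their number of next entries.
Keep the class with the most completions, and cut the number of next entries down to this power.
A fraction at least $1/(4N+2)$ of the family survives each stage.
\qd

\begin{DD}
A random sequence $g_1,\ldots,g_m\in G$, adapted to a filtration $(\F_i)$, is \emph{$s$-diffuse} if
$\Pr(g_i=x\mid\F_{i-1})\le2^s/D$ for all $i$ and $x$.
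\end{DD}

Take a regular family in $G^k$, put $d_i=N-\log n_i$, and choose a member of it uniformly at random.
The entries with $d_i\le s$ form an $s$-diffuse sequence. If $\kappa(s)$ is its length, then
\begin{equation}\label{integral}
\sum_i\log n_i=\sum_i(N-d_i)=\int_0^N\kappa(s)\,ds .
\end{equation}
So it suffices to bound the lengths of diffuse sequences. For such a sequence put
$$
\Lambda_i=\{\chi\in\widehat G:\ |\E(\chi(g_i)\mid\F_{i-1})|>1/N\},\qquad \Lambda^j=\Lambda_1\cup\dots\cup\Lambda_j .
$$
Each $\Lambda_i$ is $\F_{i-1}$-measurable and contains the trivial character $1$.

\begin{LL}\label{diffuse}
Let $g_1,\ldots,g_m$ be $s$-diffuse, $m\le N$.
\begin{itemize}
\item[{\rm(i)}] $|\Lambda^m|\le N^32^s$.
\item[{\rm(ii)}] Let $v_i$ be the last nonzero coordinate of $v\in\Z^m$. If $|v_i|=1$ or $G$ is cyclic, then $\Pr(v\cdot g=x\mid\F_{i-1})\le|v_i|2^s/D$ for every $x$.
\item[{\rm(iii)}] Let $X_i\ge0$ be $\F_i$-measurable and let $\E(X_i\mid\F_{i-1})\le\rho_i$ on an event $E_i\in\F_{i-1}$, where the $\rho_i$ are constants. Then $\E\prod_i{\bf1}_{E_i}X_i\le\prod_i\rho_i$.
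\end{itemize}
\end{LL}

\pf
By Parseval's identity, $\sum_\chi|\E(\chi(g_i)\mid\F_{i-1})|^2\le2^s$, which gives (i).
In (ii), at most $|v_i|$ values of $g_i$ produce a given sum. Statement (iii) follows by successive conditioning.
\qd

\section{Lower bounds}

This section builds vertices along a chain of subgroups and then estimates how many of them one support vertex can generate.

Call a tuple \emph{rigid} if some $w>0$ satisfies $w\cdot v>0$ for all its relations $v\ge-1$.
The entries of a rigid tuple are distinct and nonzero.
Its $0/1$ vector is the unique minimizer of $w$ on the face where all other coordinates vanish, so it is a vertex of $P(G,\sum g_i)$.

\begin{LL}\label{rigid}
\begin{itemize}
\item[{\rm(i)}] Let $G'$ be a subgroup of $G$. If $g$ is rigid modulo $G'$ and $h$ is rigid in $G'$, then their concatenation is rigid in $G$.
\item[{\rm(ii)}] Every basis of $\Z_2^n$ is rigid, and there are at least $2^{n^2}/4$ ordered bases.
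\item[{\rm(iii)}] In any group $G$, at most a fraction $4^k/|G|$ of the $k$-tuples are not rigid.
\item[{\rm(iv)}] Let $r$ be a nonzero element of $\Z_m$ and $L=\log m$. For some $k\ge L-O(\log2L)$ there are at least $2^{L^2/2-O(L\log2L)}$ rigid $k$-tuples with sum $r$.
\end{itemize}
\end{LL}

\pf
(i) Let $w,w'$ be the weights of $g,h$, and use $(Kw,w')$ with $K$ large. Consider a relation $(v,v')\ge-1$.
If $v=0$, then $w'\cdot v'>0$.
Otherwise $w\cdot v$ is at least a fixed positive number, since only finitely many $v\ge-1$ have $w\cdot v\le1$, while $w'\cdot v'\ge-\sum w_i'$.

(ii) A relation $v\ge-1$ of a basis has even coordinates, so $v\ge0$. The count is standard.

(iii) Take all weights equal to 1. There are $\binom{2k}{k}\le4^k$ vectors $v\ge-1$ with $\sum v_i\le0$.
Each nonzero one has a coordinate $-1$, so it is a relation with probability $1/|G|$.

(iv) For bounded $m$, take the one-entry tuple $(r)$.
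Otherwise change all signs if necessary, so that $m/2\le r<m$, and let $k=\lfloor L-\log L\rfloor-4$.
Put $s_k=r$, and for $i=k,\ldots,2$ choose an integer $s_{i-1}$ with $(1-1/k)s_i/2\le s_{i-1}<s_i/2$.
Then $s_i\ge m2^{i-k}/8\ge4k$, so there are at least $s_i/(4k)$ choices for $s_{i-1}$. Their product is $2^{L^2/2-O(L\log L)}$.

With $s_0=0$, the integers $b_i=s_i-s_{i-1}$ have sum $r$, and each exceeds the sum of the preceding ones.
Take $w_i=b_i-\eta^{k+1-i}$ with small $\eta>0$, and let $v\ge-1$ be a relation modulo $m$.
The integer $v\cdot b$ is at least $-r$, so it is either $0$ or at least $m$.
In the first case the last nonzero coordinate of $v$ is $-1$ and all $|v_i|\le m$, so $w\cdot v>0$.
In the second case $w\cdot v\ge v\cdot b-\eta(v\cdot b+r)>0$.
\qd

\begin{TT}\label{lower}
For every $G$ and $g_0\neq0$,
$$
\log|V(G,g_0)|\ge\frac{N^2+a^2}{2}-O(N\log N),\qquad
\log|S(G,g_0)|\ge\frac{N^2+3a^2}{4}-O(N\log N).
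$$
If $G$ is cyclic, then $\log|S(G,g_0)|\ge N^2/2-O(N\log N)$.
\end{TT}

\pf
Let $G'$ be the kernel of a character that is nontrivial on $g_0$. For cyclic $G$ take $G'=0$.
Then $G/G'$ is cyclic, of order $2^L$ say. Let $N',M',a'$ be the parameters of $G'$. We have $N'=N-L$, $M'\le M$, and $a'\ge a-1$.

Concatenate three tuples.
The first is any lift to $G$ of a tuple given by Lemma~\ref{rigid}\,(iv) for $G/G'$ and the image of $g_0$.
The second is any lift to $G'$ of a basis of $G'/2G'$.
The third is a rigid tuple in $2G'$ of length $\max\{0,\lfloor M'/2\rfloor-1\}$.
The result is rigid by Lemma~\ref{rigid}\,(i), and exactly one choice of the lift of its first entry makes its sum equal to $g_0$.
Forgetting the order of the entries costs a factor $2^{O(N\log N)}$. So, up to $O(N\log N)$, the logarithm of the number of vertices obtained is at least
$$
\frac{L^2}{2}+LN'+a'N'+\frac{M'^2}{2}=\frac{N^2+a'^2}{2}.
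$$
This proves the first bound. All these vertices are $0/1$ vectors with the same number $k'\ge N-M'/2-O(\log N)$ of ones.

Suppose that a support vertex, with nonzero coordinates $t_1,\ldots,t_k$, generates one of them.
The $\mu$-operations never increase the size of the support, so $k\ge k'$.
The generated vertex is obtained by distributing the $\sum t_i$ summands among $k'$ boxes and adding up each box.
For $t\ge2$, every factor of $\binom{t+k'-1}{t}=\prod_{j<k'}\frac{t+j}{j}$ is at most $t+1$, and those with $j\ge4$ are at most $(t+1)/2$.
Hence, by (\ref{gomory}), the number of distributions is
$$
\prod_{i=1}^k\binom{t_i+k'-1}{t_i}\le(8k')^k\prod_{i=1}^k\Big(\frac{t_i+1}{2}\Big)^{k'}\le2^{k'(N-k')+O(N\log N)}.
$$
Up to $O(N\log N)$, the exponent is at most $\frac M2(N-\frac M2)=(N^2-a^2)/4$, and it is $0$ when $G'=0$.
Dividing gives both bounds on $|S(G,g_0)|$.
\qd

\section{Upper bounds}

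Here we bound $\delta_k(G)$ in two ways. The first argument is effective when $2G$ is large, and the second is asymptotically sharp when $2G$ is small.
Both produce a relation from a sum of non-negative Fourier coefficients.

Let $p_0$ be the distribution on $\{-1,0,1\}$ with probabilities $\frac14,\frac12,\frac14$. We use the same letter for its product measures. Its Fourier transform is
$$
\varphi_0(u)=\tfrac12(1+\re u)=1-\tfrac14|u-1|^2\ \ge0,\qquad|u|=1 .
$$

\subsection{Arbitrary and cyclic groups}

\begin{LL}\label{length}
Let $g_1,\ldots,g_m$ be an $s$-diffuse sequence that is always dissociated. Then
$$
m\le N-M/5+3s+O(\log N).
$$
If $G$ is cyclic, then $m\le s+(N+s)/\log\frac83+O(\log N)$.
\end{LL}

\pf
Put $\ell=\lceil s+3\log N\rceil+3$ and $j=m-\ell$. We may assume $j>0$. Let $W$ consist of the last $\ell$ indices.
In the general case let $\Gamma=\Lambda^j$. In the cyclic case add to it all $\chi$ with $\chi^2\in\Lambda^j$.
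Then $1\in\Gamma$ and $|\Gamma|\le3N^32^s$. Define
$$
\Phi(\chi)=\prod_{i\le j}\varphi_0(\chi(g_i)),\qquad
A(x)=\sum_{\chi\in\Gamma}\Phi(\chi)\chi(x),\qquad
f(x)=\sum_{\chi\notin\Gamma}\Phi(\chi)\chi(x).
$$
These are $\F_j$-measurable. By Fourier inversion, $A(x)+f(x)$ is $D$ times the $p_0$-probability that $x+\sum_{i\le j}v_ig_i=0$.
As the sequence is dissociated, $A(v\cdot g)=-f(v\cdot g)$ for every nonzero $v\in\{-1,0,1\}^W$. Therefore
$$
1\le\sum_{\chi\in\Gamma}\Phi(\chi)\prod_{i\in W}\varphi_0(\chi(g_i))=\sum_vp_0(v)A(v\cdot g)\le2^{-\ell}|\Gamma|+\sum_{v\ne0}p_0(v)|f(v\cdot g)| .
$$
The first term on the right is at most $3/8$. Put $B=\E\sum_{\chi\notin\Gamma}\Phi(\chi)^2$.
Lemma~\ref{diffuse}\,(ii) and Parseval's identity give $\E|f(v\cdot g)|^2\le2^sB$ for $v\ne0$. Taking expectations, we obtain
\begin{equation}\label{energy}
2^sB\ge1/4 .
\end{equation}

To estimate $B$, note that $\varphi_0^2\le\varphi_0$ and $\varphi_0(u)^2=\frac38+\frac12\re u+\frac18\re u^2$.
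So the conditional expectation of $\varphi_0(\chi(g_i))^2$ is at most $\frac12+\frac1N$ if $\chi\notin\Lambda_i$, and at most $\frac38+\frac1N$ if also $\chi^2\notin\Lambda_i$.
In the cyclic case Lemma~\ref{diffuse}\,(iii) gives $B=O(D(3/8)^j)$, and (\ref{energy}) yields the second claim.

In the general case put $b=\lfloor M/2\rfloor$. We may assume $j\ge b$.
The characters with $\chi^2\notin\Lambda^b$ contribute $O(D(3/8)^b2^{b-j})$ to $B$.
Those with $\chi^2\in\Lambda^b$ form an $\F_b$-measurable set of size at most $2^aN^32^s$. Conditioning on $\F_b$ shows that they contribute $O(N^32^{a+s+b-j})$.
Since $\log\frac43>\frac25$, inequality (\ref{energy}) gives
$$
j\le\max\{N-M/5+s,\ N-M/2+2s\}+O(\log N),
$$
and the first claim follows.
\qd

\begin{TT}\label{upper1}
For all $G$ and $k$ we have $\delta_k(G)\le2^{N^2-M^2/150+O(N\log N)}$.
If $G$ is cyclic, then $\delta_k(G)\le2^{\frac{39}{40}N^2+O(N\log N)}$.
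\end{TT}

\pf
Apply Lemma~\ref{regular} to the dissociated $k$-tuples. In (\ref{integral}) we have $\kappa(s)\le N$, and Lemma~\ref{length} also bounds $\kappa(s)$.
Up to $O(N\log N)$, the integral falls short of $N^2$ by at least $\int_0^{M/15}(M/5-3s)\,ds=M^2/150$.
In the cyclic case, with $\alpha=1/\log\frac83=0.7066\ldots$, it falls short by at least $\frac{(1-\alpha)^2}{2(1+\alpha)}N^2>N^2/40$.
\qd

\subsection{Groups close to elementary 2-groups}

A tuple of length $a+e$ has at least $2^e$ subsets whose sums lie in $2G$. We look for a relation among the signed sums of these subsets.

\begin{TT}\label{upper2}
For every $\varepsilon\in(0,1)$ there is $\varepsilon_0>0$ such that, if $M\le\varepsilon_0N$, then
$$
\delta_k(G)\le2^{N^2-(1-3\varepsilon)NM+O_\varepsilon(N\log N)}\quad\mbox{for all }k .
$$
\end{TT}

\pf
Write $k=a+e$. The bound $\delta_k(G)\le D^k$ suffices if $e\le\varepsilon M$ or $M=O_\varepsilon(\log N)$.
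So assume $\varepsilon M<e\le M$ and $\varepsilon M\ge C\log N$, where $C$ is a large constant.

At the cost of a factor $k!$, we count only the tuples whose first $a$ entries span the same subspace of $G/2G$ as all the entries.
For such a tuple and each $j\le e$, choose a set $c_j\subseteq\{1,\ldots,a\}\cup\{a+j\}$ with $a+j\in c_j$ and $\sum_{i\in c_j}g_i\in2G$.
For $x\in\Z_2^e$, let $c(x)$ be the symmetric difference of the $c_j$ with $x_j=1$. It is nonempty if $x\ne0$, and its sum lies in $2G$.
There are vectors $\ell_i\in\Z_2^e$ such that $i\in c(x)$ exactly when $\ell_i\cdot x=1$.

Apply Lemma~\ref{regular} to the sequences $((\ell_i,g_i))_{i\le k}$.
For $i>a$ the vector $\ell_i$ is a fixed unit vector, and the earlier entries determine $g_i$ modulo $2G$. Thus $n_i\le2^M$.
For $i\le a$ we have $n_i\le2^{N+M}$. Call the step $i$ \emph{wide} if $n_i\ge2^{N+\varepsilon M}$.
If fewer than $\varepsilon N$ steps are wide and $\varepsilon_0\le\varepsilon$, then
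$$
\sum\log n_i\le a(N+\varepsilon M)+\varepsilon NM+M^2\le N^2-NM+3\varepsilon NM,
$$
as required. Suppose that at least $\varepsilon N$ steps are wide. We will find a member of the family that is not dissociated.

\medskip\noindent{\it A random member.}
Choose the entries one after another, arbitrarily at the steps that are not wide.
At a wide step, sort the vectors $\ell$ by the dyadic size of the set of $g$ for which $(\ell,g)$ is a possible next entry.
One class consists of $2^{e-d}$ vectors, each with at least $2^{N-d'}$ such $g$, where $d,d'\ge0$ and $d+d'\le e-\varepsilon M+\log(2N+2)$.
Choose $\ell_i$ uniformly in this class, and then $g_i$ uniformly among its partners.

Round $d$ up to a multiple $u$ of $\varepsilon M/4$ and call $u$ the \emph{type} of the step. There are at most $5/\varepsilon$ types.
Put $u'=e-\varepsilon M/2-u$, so that $u'\ge d'$.
Given the past, the densities of $\ell_i$, $g_i$, and $(\ell_i,g_i)$ with respect to the uniform distributions are at most $2^u$, $2^{u'}$, and $2^{u+u'}$.

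\medskip\noindent{\it The Fourier coefficients.}
Let $\Psi$ be the quotient of $\widehat G$ by the characters of order at most 2. It has $2^M$ elements, and they are distinguished by their squares. Put
$$
U(x,\psi)=\prod_{i\in c(x)}\re\psi(g_i),\qquad x\in\Z_2^e,\ \psi\in\Psi .
$$
This is well defined because $\sum_{i\in c(x)}g_i\in2G$.
The average of $U(x,\psi)$ over $\psi$ is the probability that a randomly signed sum of the $g_i$, $i\in c(x)$, vanishes. Hence
\begin{equation}\label{vanish}
\sum_\psi U(x,\psi)=0\qquad\mbox{for }x\ne0 .
\end{equation}
On the other hand, $U(x,\psi)=\prod_{i\le k}(\alpha_i+\beta_i(-1)^{\ell_i\cdot x})$, where $\alpha_i,\beta_i=\frac12(1\pm\re\psi(g_i))\ge0$. Expanding the product shows that
\begin{equation}\label{positive}
\sum_xU(x,\psi)\ge0\quad\mbox{for all }\psi,\qquad\sum_xU(x,1)=2^e .
\end{equation}

At a wide step, let $X_i$, $\Psi_i$, $Z_i$ be the sets of $x$, $\psi$, $(x,\psi)$ for which the conditional expectation of, respectively,
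$$
(-1)^{\ell_i\cdot x},\qquad\psi^2(g_i),\qquad(-1)^{\ell_i\cdot x}\psi^2(g_i)
$$
exceeds $1/4$ in absolute value.
By Parseval's identity, their sizes are at most $16\cdot2^u$, $16\cdot2^{u'}$, and $16\cdot2^{u+u'}$.
The $i$-th factor of $U(x,\psi)^2$ equals
$$
1-\tfrac14\big(1-(-1)^{\ell_i\cdot x}\big)\big(1-\re\psi^2(g_i)\big).
$$
It always lies in $[0,1]$. Its conditional expectation is at most $15/16$ if the step is wide and $x\notin X_i$, $\psi\notin\Psi_i$, $(x,\psi)\notin Z_i$.
Let $n(x,\psi)$ be the number of such steps.
Successive conditioning gives $\E\,U(x,\psi)^2(16/15)^{n(x,\psi)}\le1$.
There are at most $2^{2M}$ pairs, so some member of the family satisfies
\begin{equation}\label{decay}
|U(x,\psi)|\le2^M(15/16)^{n(x,\psi)/2}\qquad\mbox{for all }x,\psi .
\end{equation}

\medskip\noindent{\it The contradiction.}
For this member, some type occurs at $\varepsilon^2N/5$ or more wide steps.
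Let $X$, $\Psi'$, $Z$ be the unions of the sets $X_i$, $\Psi_i$, $Z_i$ over these steps. Then $0\in X$, $1\in\Psi'$, and
$$
|X||\Psi'|+|Z|\le272N^22^{e-\varepsilon M/2}\le2^e/4 .
$$
If $x\notin X$, $\psi\notin\Psi'$, and $(x,\psi)\notin Z$, then $n(x,\psi)\ge\varepsilon^2N/5$. For small $\varepsilon_0$, (\ref{decay}) gives $|U(x,\psi)|\le2^{-M-2}$.
Now sum (\ref{vanish}) over $x\notin X$, and use (\ref{positive}) for the terms with $\psi\in\Psi'$:
$$
0=\sum_{x\notin X}\sum_\psi U(x,\psi)\ge2^e-|X||\Psi'|-|Z|-2^{e+M}2^{-M-2}\ge2^e/2 .
$$
This is impossible.
\qd

\subsection{The number of vertices}

\begin{TT}\label{main}
There is an absolute constant $c>0$ with the following property. For every finite Abelian group $G$ and every $g_0\ne0$, each of the numbers $\log|S(G,g_0)|$, $\log|V(G,g_0)|$, $\log|\Irr(G,g_0)|$ lies between
$$
\tfrac14N^2+\tfrac34(N-M)^2-O(N\log N)\qquad\mbox{and}\qquad N^2-cNM+O(N\log N).
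$$
Moreover, if $M/N\to0$ and $M/\log N\to\infty$, then both $\log|V(G,g_0)|$ and $\log|\Irr(G,g_0)|$ equal
$$
N^2-(1+o(1))NM .
$$
\end{TT}

\pf
The lower bounds are those of Theorem~\ref{lower}, since $(N^2+a^2)/2\ge N^2-NM$.
By Lemma~\ref{supports}, for the upper bounds it suffices to estimate $\delta_k(G)$.
Use Theorem~\ref{upper2} with $\varepsilon=1/6$ if $M\le\varepsilon_0N$, and Theorem~\ref{upper1} otherwise.
The last assertion follows from Theorem~\ref{upper2} with arbitrarily small $\varepsilon$.
\qd

The first lower bound is at least $N^2-\frac32NM-O(N\log N)$, so the loss has the order $NM$ announced in the Introduction.
In particular, $P(G,g_0)$ has $D^{(1-o(1))\log D}$ vertices if and only if $|2G|=D^{o(1)}$.

\medskip\noindent{\bf Example 1.}
Let $G=\Z_2^n\times\Z_m$ with $m$ odd and $\log m\approx\sqrt n$. Then $M=\log m$, and $P(G,g_0)$ has $D^{\,n+o(\sqrt n)}$ vertices.
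Gomory's inequality allows supports of size $n+\lfloor\log m\rfloor$, but the additional $\log m$ places contribute only $o(\sqrt n)$ to the exponent.
\medskip

Partitions whose submultisets have distinct sums are called knapsack partitions \cite{ER07}. Counting them was proposed in \cite{Sh23}.

\begin{CC}\label{cyclic}
Each of the following numbers lies between $n^{(1/2-o(1))\log n}$ and $n^{(39/40+o(1))\log n}$:
\begin{itemize}
\item[{\rm(i)}] the numbers of irreducible points, vertices, and support vertices of $P(\Z_n,g_0)$, and the numbers of their orbits under the automorphisms fixing $g_0$;
\item[{\rm(ii)}] the number of vertices of the polytope of partitions of $n$, and the number of knapsack partitions of $n$;
\item[{\rm(iii)}] the number of subsets of $\{1,\ldots,n\}$ with distinct subset sums.
\end{itemize}
\end{CC}

\pf
Part (i) follows from Theorems~\ref{lower} and \ref{upper1}, since $\Z_n$ has fewer than $n$ automorphisms.
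The partition polytope is the face $\sum it(i)=n$ of $P(\Z_{n+1},n)$, and knapsack partitions are the irreducible points on this face.
The tuples of Lemma~\ref{rigid}\,(iv) with $r=n$ lie on it. This gives (ii) and the lower bound in (iii).
Finally, a set as in (iii) has at most $2\log n$ elements for large $n$. It is therefore dissociated modulo $\lceil2n\log n\rceil+1$, and Theorem~\ref{upper1} applies.
\qd

\section{Vertices and irreducible points}

In this section $G$ is cyclic.
By Lemma~\ref{rigid}\,(iii), almost every tuple of length at most $(1-\varepsilon)\log_4D$ is the support of a vertex.
The same union bound shows that almost every tuple of length at most $(1-\varepsilon)\log_3D$ is dissociated.
We prove that just above these lengths the proportions fall to $D^{-c\log D}$.

\begin{TT}\label{threshold}
For every $\varepsilon>0$ there is $c>0$ such that the following holds for all large cyclic groups.
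\begin{itemize}
\item[{\rm(i)}] If $k\ge(1+\varepsilon)\log_4D$, then at most $D^k2^{-cN^2}$ tuples in $G^k$ are contained in the support of a vertex of some $P(G,g_0)$, the entries of a tuple being distinct.
\item[{\rm(ii)}] If $k\ge(1+\varepsilon)\log_3D$, then $\delta_k(G)\le D^k2^{-cN^2}$.
\end{itemize}
\end{TT}

To reach these thresholds we must replace $p_0$ by a distribution of larger entropy, whose Fourier coefficients are no longer non-negative.
We recover what is needed by analytic continuation from $p_0$, using the two-constants theorem \cite{Ran95} in the following form.
Let $\Omega\subset\mathbb C$ be a bounded domain containing $0$ and a compact real interval $I$ of positive length. Then there is $\tau>0$ such that
\begin{equation}\label{twoconst}
|P(0)|\le\big(\max_I|P|\big)^\tau\big(\sup_\Omega|P|\big)^{1-\tau}
\end{equation}
for every polynomial $P$.

\begin{LL}\label{analytic}
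Let $p_1$ be a distribution with support $\{-1,0,\ldots,T\}$, mean $0$, and entropy $h\le2$, and let $0<\varepsilon<1$.
There is $\sigma>0$ such that, for large $N$, no $\sigma N$-diffuse sequence of length at least $(1+\varepsilon)N/h$ is always $T$-pointed.
\end{LL}

\pf
Suppose that there is such a sequence, and put $s=\sigma N$.

\medskip\noindent{\it Parameters.}
Let $p_z=(1-z)p_0+zp_1$ and $\varphi_z(u)=\sum_xp_z(x)u^x$.
For $z\in[0,1]$ and $|u|=1$ we have $|\varphi_z(u)|\le1-c_1|u-1|^2$, because $p_z(0)$ and $p_z(1)$ are bounded away from zero.
Also $|\varphi_1(u)-\varphi_0(u)|\le c_2|u-1|^2$, because both means are zero.
Hence there is a bounded domain $\Omega\supset[0,1]$ such that
\begin{equation}\label{contract}
|\varphi_z(u)|\le1\qquad\mbox{for }z\in\Omega,\ |u|=1 .
\end{equation}

Keep only three consecutive blocks $J,R,W$ of the sequence, of lengths $\lfloor(1+\varepsilon/2)N/h\rfloor$, $\lfloor\rho N\rfloor$, $\lfloor\omega N\rfloor$, where $\rho=\varepsilon/8$ and $\omega\le\rho$. Their total length $m$ is at most $N$.
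Choose $I=[z_0,1]$ with $0<z_0<1$ so that, for $z\in I$, the product measure $p_z$ on the block $J$ has entropy at least $(1+\varepsilon/4)N$.
Let $\lambda_z$ be its restriction to the vectors of probability at most $1/D$.
By Hoeffding's inequality, the discarded mass is at most $2^{-\beta_0N}$ for some $\beta_0>0$ and all $z\in I$.

Fix an integer $Q$ with $(16/Q)^{\rho/3}\le1/4$, and put
$$
\gamma=\frac1{32Q^2},\qquad\gamma'=\frac{\gamma\rho}4,\qquad\omega=\frac{\gamma'}{10},\qquad\beta=\frac{\min\{\beta_0,\gamma'\omega\}}{20}.
$$
The constant $\sigma\le\beta/20$ is chosen last. We establish three properties, each of which holds with probability $1-o(1)$.

\medskip\noindent{\it First property: the sums are spread out.}
Let $\lambda^*=\sup_{z\in I}\lambda_z\le1/D$. Each $\lambda_z$ is invariant under permutations of $J$, and there are at most $(N+1)^{T+2}$ orbits. So the total mass of $\lambda^*$ is at most this number.
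Let $\nu(x)$ be $D$ times the $\lambda^*$-mass of the vectors $v$ on $J$ with $v\cdot g=x$.
Define $\tilde\nu(x)$ in the same way for the measure $\lambda^*\times p_0$ on $J\cup R$.

By Lemma~\ref{diffuse}\,(ii), applied to $v-v'$ and to $v$, the expectations of $D^{-1}\sum_x\nu(x)^2$ and of $\tilde\nu(0)$ are at most $N^{O(1)}2^s$. Here and below in this proof, constants may depend on $p_1$ and $\varepsilon$.
The mean square of $\tilde\nu$ is at most that of $\nu$. So the same lemma gives $\E\,\tilde\nu(-v\cdot g)^2\le N^{O(1)}2^{2s}$ for each nonzero $v\in\{-1,0,1\}^W$.
By Markov's inequality, with probability $1-o(1)$,
\begin{equation}\label{flat}
\frac1D\sum_x\nu(x)^2\le2^{2s},\qquad\sum_{v\in\{-1,0,1\}^W}p_0(v)\,\tilde\nu(-v\cdot g)^2\le2^{5s}.
\end{equation}

\medskip\noindent{\it Second property: few characters are nearly trivial on $R$.}
For a vector $\theta=(\theta_i)_{i\le m}$ of unimodular numbers, let
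$$
\Gamma(\theta)=\Big\{\chi:\ \sum_{i\in R}|\theta_i\chi(g_i)-1|^2\le\gamma|R|\Big\}.
$$
We claim that, with probability $1-o(1)$,
\begin{equation}\label{few}
|\Gamma(\theta)|\le2^{2s}\qquad\mbox{for all }\theta .
\end{equation}
The ratio of two members of $\Gamma(\theta)$ is a character $\chi$ with $\sum_{i\in R}|\chi(g_i)-1|^2\le4\gamma|R|$.
Such a $\chi$ satisfies $|\chi(g_i)-1|\le1/(2Q)$ for at least half of the $i\in R$.

At most $Q^2N^32^s$ characters have a power $\chi^q$, $1\le q<Q$, in $\Lambda^m$.
If no such power of $\chi$ lies in $\Lambda_i$, then the Fej\'er kernel $Q^{-1}|\sum_{q=0}^{Q-1}\chi(g_i)^q|^2$ has conditional expectation at most 2.
The kernel is at least $Q/2$ when $|\chi(g_i)-1|\le1/(2Q)$, so this event has conditional probability at most $4/Q$.
By Lemma~\ref{diffuse}\,(iii), the expected number of the remaining characters with the stated property is at most $D\,2^{|R|}(4/Q)^{|R|/2}\le1/D$. This proves (\ref{few}).

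\medskip\noindent{\it Third property: the other characters are negligible.}
Write $\theta^v=\prod\theta_i^{v_i}$ and put
\begin{align*}
E_z(\theta)&=D\sum_{v\cdot g=0}\lambda_z(v_J)\,p_0(v_{R\cup W})\,\theta^v,\\
A_z(\theta)&=\sum_{\chi\in\Gamma(\theta)}\ \prod_{i\in J}\varphi_z(\theta_i\chi(g_i))\prod_{i\in R\cup W}\varphi_0(\theta_i\chi(g_i)).
\end{align*}
The first sum includes $v=0$.
Let $K=\lceil2^{\beta N}\rceil$. By the \emph{net} we mean the pairs $(z,\theta)$ in which $z$ is one of $K+1$ equally spaced points of $I$ and all the $\theta_i$ are $K$-th roots of unity.
We claim that, with probability $1-o(1)$,
\begin{equation}\label{approx}
|E_z(\theta)-A_z(\theta)|\le2^{-\beta N}\qquad\mbox{on the net}.
\end{equation}

Fix a point of the net and let
$$
f(x)=\sum_{\chi\notin\Gamma(\theta)}\Big(\sum_{v}\lambda_z(v)\theta^v\chi(v\cdot g)\Big)\prod_{i\in R}\varphi_0(\theta_i\chi(g_i))\,\chi(x),
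$$
where $v$ runs over the vectors on $J$. This function is determined before the block $W$ begins.
Fourier inversion, (\ref{few}), and the bound on the discarded mass give
\begin{equation}\label{error}
|E_z(\theta)-A_z(\theta)|\le2^{2s-\beta_0N}+\sum_{v\in\{-1,0,1\}^W}p_0(v)|f(v\cdot g)|,
\end{equation}
and also $|f(x)|\le\tilde\nu(-x)+2^{2s}$.

For $\chi\notin\Gamma(\theta)$, the product over $R$ is at most $\exp(-\gamma|R|/4)\le2^{-\gamma'N}$.
The sum over $v$ is a Fourier coefficient of a function bounded in absolute value by $\nu$.
So, whenever the first inequality in (\ref{flat}) holds, $f$ has mean square at most $2^{2s-2\gamma'N}$.
Then $B=\{x:|f(x)|>2^{-\gamma'N/2}\}$ has density at most $2^{2s-\gamma'N}$ in $G$.

Suppose that the vectors $v\in\{-1,0,1\}^W$ with $v\cdot g\in B$ have $p_0$-mass greater than $2^{-|W|/2}$.
Then there are more than $2^{|W|/2}\ge3^t$ of them, where $t=\lfloor|W|/4\rfloor$.
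Read from right to left, they form a ternary tree, and some path in it has at least $t$ branchings.
So they include vectors $v^0,\ldots,v^t$ such that the last nonzero coordinates of $v^1-v^0,\ldots,v^t-v^0$ are in distinct positions.
Fix these vectors and the value $y=v^0\cdot g$, and apply Lemma~\ref{diffuse}\,(ii) to the events $(v^l-v^0)\cdot g\in B-y$ in the order of these positions.
The supposition has probability at most
$$
D\cdot3^{|W|(t+1)}\big(2^{3s+1-\gamma'N}\big)^t\le2^{-\gamma'\omega N^2/6}.
$$
The net has at most $2^{\beta N^2+O(N)}$ points, so with probability $1-o(1)$ the supposition fails at all of them.
The Cauchy--Schwarz inequality and (\ref{flat}) then bound the sum in (\ref{error}) by $2^{-\gamma'N/2}+2^{-|W|/4+3s}$. This proves (\ref{approx}).

\medskip\noindent{\it Analytic continuation.}
Fix an outcome satisfying (\ref{flat}), (\ref{few}), and (\ref{approx}). It is $T$-pointed.
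By Cramer's rule, the system $w\cdot v\ge1$, taken over its relations $v\in\{-1,\ldots,T\}^m$, has an integer solution with entries at most $2^{O(N\log N)}$ in absolute value.
Choose an odd $q\le2^{O(N\log N)}$ larger than $2|w\cdot v|$ for all $v$ in this box, and put $\zeta=\exp(2\pi\sqrt{-1}/q)$. For integers $|x|<q/2$,
$$
{\bf1}[x\le0]=\sum_{l=0}^{q-1}b_l\zeta^{lx},\qquad b_l=\frac1q\sum_{y=0}^{(q-1)/2}\zeta^{ly}.
$$
Here $\re b_l\ge0$, $b_0\ge1/2$, and $\sum|b_l|=O(\log q)\le N^2$.

Let $\theta^{(l)}=(\zeta^{lw_i})_i$. The only $v$ in the box with $v\cdot g=0$ and $w\cdot v\le0$ is $v=0$. Hence
$$
\Big|\sum_lb_lE_z(\theta^{(l)})\Big|\le2^{-|R|}\qquad\mbox{for }z\in I.
$$
Round the coordinates of $\theta^{(l)}$ to the nearest $K$-th roots of unity and call the result $\tilde\theta^{(l)}$.
By (\ref{flat}), this changes $E_z$ by at most $\pi NT2^{3s}/K$. Consider the polynomial
$$
P(z)=\sum_lb_lA_z(\tilde\theta^{(l)}).
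$$
By (\ref{contract}) and (\ref{few}), $|P|\le2^{3s}$ on $\Omega$, so $|P'|=O(2^{3s})$ on $I$.
Together with (\ref{approx}), the preceding estimates give $|P|\le2^{-\beta N/2}$ on all of $I$.

At $z=0$ every term of every $A_0(\theta)$ is non-negative, and the trivial character contributes 1 to $A_0(\tilde\theta^{(0)})$. Thus $\re P(0)\ge1/2$.
Now (\ref{twoconst}) gives $1/2\le2^{(3\sigma-\tau\beta/2)N}$, which is false for large $N$ if $\sigma<\tau\beta/6$.
\qd

\noindent{\bf Proof of Theorem~\ref{threshold}.}
For (ii), take $T=1$ and the uniform distribution, so that $h=\log3$.
For (i), note that the distribution $2^{-x-2}$, $x\ge-1$, has mean 0 and entropy 2, the largest possible for this mean.
Moving its tail to $T$ and restoring the mean by a small transfer from $-1$ to $0$ gives distributions $p_1$ with $h\to2$ as $T\to\infty$.
So in both cases we can fix $T$ and $p_1$ with $k\ge(1+\varepsilon/2)N/h$. By Lemma~\ref{supports}, it suffices to count $T$-pointed tuples.

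If there are more than $D^k2^{-cN^2}$ of them, Lemma~\ref{regular} gives a regular family with $\sum d_i\le2cN^2$.
All but $2cN/\sigma$ of its steps have $d_i\le\sigma N$.
For small $c$, these steps contradict Lemma~\ref{analytic} with $\varepsilon/4$ in place of $\varepsilon$.
\qd

\begin{CC}\label{random}
Let $G$ be cyclic and $g_0\ne0$. Let $H$ consist of $n$ independent uniformly random elements of $G$, where $\log n/\log N\to\infty$ and $n=D^{o(1)}$.
With probability $1-o(1)$, the corner polyhedron $P(G,H,g_0)$ has
$$
n^{(1+o(1))\log_4D}\ \mbox{ vertices}\qquad\mbox{and}\qquad n^{(1+o(1))\log_3D}\ \mbox{ irreducible points},
$$
and the largest support of a vertex has size $(\frac12+o(1))\log D$.
\end{CC}

\pf
With probability $1-o(1)$ the chosen elements are distinct and nonzero.
For $k\le N$ above either threshold of Theorem~\ref{threshold}, the expected number of $k$-subsets of $H$ of the corresponding kind is at most $n^k2^{-cN^2}=o(1)$.
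This bounds the supports, and Lemma~\ref{supports} gives the upper bounds, since $D=n^{o(N)}$.

For the lower bounds, let $k=\lfloor(1-\varepsilon)\log_4D\rfloor$.
The sums of distinct $k$-subsets are uniform and pairwise independent. So, with probability $1-o(1)$, there are $(1+o(1))\binom nk/D=n^{(1-o(1))k}$ subsets with sum $g_0$.
Condition a random $k$-tuple on having this sum. Any $k-1$ of its entries remain independent and uniform.
An integer vector $x\ge0$ with $\sum x_i\le k$, other than the all-ones vector, has a zero coordinate. It therefore satisfies $x\cdot g=g_0$ with probability at most $k/D$.
Hence the tuple fails to be rigid with probability at most $k4^k/D=o(1)$.
By Markov's inequality, almost all the subsets with sum $g_0$ give vertices.

For irreducible points take $k=\lfloor(1-\varepsilon)\log_3D\rfloor$.
Under the same conditioning, each nonzero $v\in\{-1,0,1\}^k$ is a relation with probability at most $2/D$, and the argument is the same.
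\qd

\section{Conclusion}

The growth of the number of vertices of a master corner polyhedron depends on the group through the size of $2G$, up to a constant factor in the loss from Gomory's bound.
The same holds for support vertices, whose number is always at least $D^{(1/4-o(1))\log D}$. So the $\mu$-operations never reduce the vertex set to a basis of polynomial size.
Corollary~\ref{random} also shows a limit of irreducibility as a test for vertices.
In the small cases tabulated in \cite{Sh23} about 96\% of the knapsack partitions are vertices, but in large random corner polyhedra the two counts have different exponents.

We have not determined the leading constant for cyclic master polyhedra.
It lies between $1/2$ and $39/40$ for vertices, and between $1/\log3$ and $39/40$ for sets with distinct subset sums.
We conjecture that the lower value is correct in both cases.
For vertices, two unrelated families give $1/2$: random sets of $\log_4D$ elements, and the rapidly increasing sequences of Lemma~\ref{rigid}\,(iv).
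The loss in Lemma~\ref{length} comes mainly from entries confined to cosets that depend on the earlier entries.
A version of that lemma that works inside each such coset is the natural next step.

\end{document}
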